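# A Cryptographic Lower Bound for $(1+\varepsilon)$-class Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** $(1+\varepsilon)$-class classification relies on the ordering of the normal density to detect types of anomalies that are absent from the training set. Under the standard cryptographic assumption SXDH, we construct instances on which no polynomial-time method can do this, even given a generator of the normal data and the whole true energy except for some linear coefficients. Exact minimization of the energy-based $(1+\varepsilon)$-class loss succeeds on these instances without any anomalies. Yet the best efficient ROC AUC is, up to a negligible term, that of flagging only the types already seen. The instances can be shallow ReLU networks, or Ising models of degree three with any superlogarithmic interaction strength. For Ising models this threshold is sharp. Under the same assumption, such models cannot be learned in total variation by any efficient method that outputs an energy function.

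## 1. Introduction

A two-class classifier has no reason to reject anomalies unlike those it was trained on. Borisyak et al. (2019) address this by adding a one-class term to the cross-entropy. For a score $g$, their energy-based loss (EOPE) is, up to a constant factor,

$$\mathcal L(g)=\mathbb E_{x\sim\mathcal C^+}\log(1+e^{-g(x)})+\gamma\,\mathbb E_{x\sim\mathcal C^-}\log(1+e^{g(x)})+(1-\varepsilon)\log\int e^{g}. \tag{1}$$

Here $\mathcal C^+$ is the normal class, with density $P$, and $\mathcal C^-$ consists of the known anomalies. They prove that, without the second term, a continuous minimizer is a *one-class solution*: a strictly increasing function of $P$.

The gradient of the last term, called the negative phase, requires samples from the current model. The authors identify its cost as the main weakness of the method, and suggest approximate samplers, generator networks and better Monte Carlo methods as remedies. There are grounds for optimism. Normal data is abundant, it already provides samples from the correct model, and only an ordering is required. In particular, the hardness of computing partition functions does not exclude a different loss that reaches the same ordering cheaply.

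**Contribution.** Assuming SXDH, we exclude every such loss in the worst case, together with every other polynomial-time method.

- We construct models whose normal class is easy to sample, and whose log-density is public except for $k$ linear coefficients that are computationally hidden (Theorem 1).
- On these models, with $r$ types of anomalies and $m$ known examples, efficient methods attain exactly the fraction $1-(1-1/r)^m$ of the one-class advantage in ROC AUC, up to a negligible error. This fraction is the probability that the type of a test anomaly was seen in training (Theorem 2).
- For a suitable choice of the hidden coefficients, every efficiently learned energy-based model is at total variation distance $1-o(1)$ from the data, with high probability (Theorem 3).

For Ising models, the result needs both superlogarithmic interactions and an assumption that implies $\mathrm{SZK}\ne\mathrm{BPP}$ (Theorem 4).

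**Notation.** The feature space is $\{0,1\}^d$ with counting measure or $[0,1]^d$ with Lebesgue measure. Larger scores mean more normal points. For an independent normal point $X$ and anomaly $Y$,

$$\operatorname{AUC}(f)=\Pr(f(X)>f(Y))+\tfrac12\Pr(f(X)=f(Y)).$$

An *Ising model* is a distribution proportional to $e^g$, where $g$ is a quadratic polynomial on $\{0,1\}^d$. Its *degree* is the maximum degree of the graph of quadratic terms. Its *steepness* is the largest change in $g$ caused by flipping one coordinate.

Asymptotic statements refer to a security parameter $\lambda\to\infty$. *Efficient* means classical probabilistic time polynomial in $\lambda$, including the time to evaluate the returned score. We write $\mathrm{negl}$ for a quantity smaller than every inverse polynomial. Two distributions are *indistinguishable* if every efficient test has negligible advantage. Integer parameters are polynomially bounded and efficiently computable. Real inputs are read, and generators are judged, to polynomially many digits.

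## 2. Clusters of hidden volume

Suppose first that $P$ is an equal mixture of uniform distributions on two separated sets. To generate data, it suffices to toss a coin and sample the chosen set. To order the data by density, one must know which set is larger. We therefore look for sets that are easy to recognize and to sample, but hard to measure. Bilinear groups provide them.

**Assumption (SXDH).** One can efficiently generate groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of prime order $p\ge2^\lambda$, their generators, and a non-degenerate bilinear map $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. Elements have unique, recognizable encodings, and all operations take deterministic polynomial time. Write $[x]_i$ for the generator of $\mathbb G_i$ raised to the power $x$. For $i=1,2$ and uniform $x,y,z\in\mathbb Z_p$, the triples $([x]_i,[y]_i,[xy]_i)$ and $([x]_i,[y]_i,[z]_i)$ are indistinguishable given the groups.

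We work with either of two classes of scores:

- **(I)** Ising models of degree at most three and steepness at most $w=w(d)$, for any prescribed $w\le d$ with $w/\log d\to\infty$;
- **(N)** ReLU networks on $[0,1]^d$ with one hidden layer, polynomial size and polynomially bounded weights.

**Theorem 1.** *Assume SXDH, and fix class (I) or (N) and parameters $k,t\ge1$. An efficient randomized procedure maps each $a\in\{0,\dots,t\}^k$ to a public instance*

$$I(a)=(p,\;F,\;u_1,\dots,u_k,\;G_1,\dots,G_k)$$

*in dimension $\lambda\le d\le\operatorname{poly}(\lambda)$, with the following properties.*

1. *For every $\theta\in\{0,\dots,t\}^k$, the score $g_\theta=-F-(\log p)\sum_j\theta_ju_j$ belongs to the class.*
2. *There are disjoint clusters $V_1,\dots,V_k$ and a number $v>0$ such that $F\ge0$ and $u_i=\mathbb 1[i=j]$ on $V_j$, and*
$$\int_{V_j}e^{-F}=v\,p^{a_j},\qquad \int e^{g_a}=kv\,(1+\mathrm{negl}).$$
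3. *$G_j$ efficiently samples $P_j\propto e^{-F}\mathbb 1_{V_j}$ with total variation error at most $2^{-\lambda}$. The law of $F$ under $P_j$ does not depend on $j$, and $P_j(F>\sqrt\lambda)=\mathrm{negl}$.*
4. *For every efficiently samplable $a$, the pairs $(a,I(a))$ and $(a,I(0))$ are indistinguishable.*

From now on the normal class is $P\propto e^{g_a}$. By property 2,

$$\operatorname{TV}\Big(P,\ \frac1k\sum_jP_j\Big)=\mathrm{negl}. \tag{2}$$

Intuitively, each coefficient $a_j$ exactly cancels the excess volume of its cluster. All clusters then have equal mass, so anyone can generate normal data without knowing $a$. The proof is in Appendix A.

### 2.1 What known anomalies add

Let $t=1$ and $1\le r\le k/3$. Choose a uniformly random set $W$ of $r$ clusters, and let $a$ be its indicator. These clusters are $p$ times wider than the others. They form the low-density part of the normal class and carry mass $r/k$, up to a negligible error.

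The anomalous class is $Q=\frac1r\sum_{j\in W}P_j$, and the *type* of an anomaly is its cluster. In class (I), $Q$ is negligibly far from the uniform distribution on $\bigcup_jV_j$. This is the usual reference distribution of one-class classification, taken on the effective support of the data.

A method receives $I(a)$, as many normal samples as it can read, and $m\ge0$ independent anomalies from $Q$. It may return any score, inside or outside the model.

**Theorem 2.** *Assume SXDH. In this setting the following statements hold.*

*(a) The one-class solution has*

$$\operatorname{AUC}(g_a)=\frac12+\frac12\Big(1-\frac rk\Big)\pm\mathrm{negl}.$$

*Fix $\varepsilon\in(0,1)$ and $\gamma\ge0$, and take at least $\lambda k^2$ normal samples. Minimize the empirical version of (1), with the exact integral, over the scores $g_\theta+b$, where $\theta$ is the indicator of $r$ clusters and $b\in\mathbb R$. With probability $1-\mathrm{negl}$ the minimizer has $\theta=a$, even if $m=0$.*

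*(b) Every efficient method returns a score $f$ with*

$$\mathbb E\operatorname{AUC}(f)\le\frac12+\frac12\Big(1-\frac rk\Big)\Big(1-\Big(1-\frac1r\Big)^m\Big)+\mathrm{negl}. \tag{3}$$

*The rule that flags exactly the types seen in training attains this bound up to a negligible term.*

*(c) Let $m=0$. If an efficient method returns an acceptance region $A$ with $\mathbb E P(A)\ge1/2$, then for large $\lambda$ its expected volume is at least $2^{\lambda/2}$ times the least volume of a set of normal mass at least $1/2$.*

The reason for (b) is that, to an efficient observer, all clusters look alike until an anomaly points to one of them. The bound covers EOPE with every polynomial-time sampler or generator, as well as losses with no negative phase.

For example, take $r=1$ and $k=100$. The model has one hundred candidates up to a bias, and one of them is the true log-density, with AUC $0.995$. Without anomalies, no efficient method beats $0.5$ by more than a negligible amount. One known anomaly restores $0.995$. If instead $r$ is much larger than $m$, efficient methods remain close to chance.

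### 2.2 Learning the energy

With many possible cluster sizes, we can rule out even a weak approximation of the distribution.

**Theorem 3.** *Assume SXDH. Let $k=t=\lambda$, and let $a$ be uniform on $\{0,\dots,t\}^k$. Suppose that an efficient method receives $I(a)$ and normal samples, and returns a score $f$. Put $\widehat P\propto e^f$. For large $\lambda$,*

$$\Pr\big(\operatorname{TV}(P,\widehat P)\le1-\lambda^{-1/4}\big)\le9\lambda^{-1/2}.$$

The method is not asked to normalize or to sample $\widehat P$. The obstacle is computational, since $O(d^2)$ samples suffice to learn any Ising model to constant accuracy in total variation (Devroye et al., 2020). Theorems 2 and 3 are proved in Appendix B.

## 3. Construction details

The basic object is a subspace of $\mathbb G_1^3$. Spanning vectors published in $\mathbb G_1$ allow sampling. Equations published in $\mathbb G_2$ allow a membership test through the pairing. Together they still hide whether the subspace is a line or a plane.

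**Algorithm 1: instance with hidden coefficients $a$.**

1. For each $j$, generate $a_j$ planes and $t-a_j$ lines. Let $S_j$ be their Cartesian product, so that $|S_j|=p^{t+a_j}$.
2. Build a NAND circuit whose inputs are selector bits $s_1,\dots,s_k$ and a string. It accepts if exactly one selector $s_j$ equals one and the string encodes an element of $S_j$.
3. Introduce a variable for every input and every gate. Let $F$ penalize incorrect gates and rejection, and let $u_j$ read $s_j$.
4. For class (I), spread each variable over an expander graph. For class (N), replace each valid assignment by a small corner of the cube.
5. Let $G_j$ sample $S_j$, evaluate the circuit, and apply the encoding of step 4.

Only step 1 uses $a$. Each accepted input has exactly one valid assignment to the gates, so the later steps preserve the ratios of volumes.

## 4. Relation to other results

Several lower bounds concern particular substitutes for the negative phase. Score matching is insensitive to the weights of separated modes (Wenliang and Kanagawa, 2020; Koehler et al., 2023). Noise-contrastive estimation with Gaussian noise can be exponentially inefficient (Lee et al., 2023). Theorem 2 applies to all efficient losses and requires only an ordering as output.

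Bresler et al. (2014) and Montanari (2015) prove hardness of parameter estimation from sufficient statistics alone. Our learner has the samples and their generator. Santhanam and Wainwright (2012) show that graph recovery needs exponentially many samples in the interaction strength. Here the graph and all couplings are public, and polynomially many samples suffice statistically.

Bezáková et al. (2019) and Blanca et al. (2020) prove hardness of identity testing at superlogarithmic strength. Their task is to check a supplied model, which does not preclude learning a good one. Reducing degree with expanding gadgets is an idea we share with their work.

Kearns et al. (1994) separated learning a generator from learning a probability evaluator, using distributions whose probabilities are hard to compute. In our instances the unnormalized probability is an explicit quadratic or shallow network. De et al. (2015) give cryptographic lower bounds for learning to sample. Risteski and Vuong (2026) construct Ising models whose parameters are easy to learn but which are hard to learn to sample. Theorem 3 gives the opposite separation. We know of no earlier lower bound for learning or ordering a fully observed Ising model when its couplings and a generator are supplied.

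Lemma 1 below uses the dual bases of Okamoto and Takashima (2009) and the SXDH subspace argument of Chen et al. (2012). The cryptographic technique is theirs. We use it to hide the volume of a set that can be both recognized and sampled.

## 5. Limits of the lower bound

Call $f$ an *$\eta$-solution* if there are a set $A$ with $P(A)\ge1-\eta$ and a constant $c$ such that $|f-\log P-c|\le\eta$ on $A$ and $f=-\infty$ elsewhere. Against any anomalous class, such a score satisfies

$$\operatorname{AUC}(f)\ge\Pr\big(\log P(X)>\log P(Y)+2\eta\big)-\eta. \tag{4}$$

**Theorem 4.** *Consider Ising models of steepness at most $w$.*

*(a) From normal samples alone, an $\eta$-solution can be found with probability $0.99$ in time $e^{O(w)}\operatorname{poly}(d/\eta)$.*

*(b) Suppose that, for some $\alpha\in(0,1]$, algorithms running in time $2^{\lambda^\alpha}$ have advantage at most $2^{-\lambda^\alpha}$ against SXDH. Then, for class (I) with $w\le\lambda^\alpha$, inequality (3) holds for all methods running in time $e^{cw}$, where $c>0$ is absolute.*

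*(c) Suppose that $\mathrm{SZK}=\mathrm{BPP}$ as classes of promise problems, and that $w,1/\eta\le\operatorname{poly}(d)$. Given a polynomial-size circuit that samples $P$ with total variation error negligible in $d$, an $\eta$-solution can be found with probability $0.99$ in polynomial time.*

Part (a) is a short consequence of Klivans and Meka (2017). It shows that the negative phase is unnecessary when $w=O(\log d)$, so the steepness condition in class (I) is sharp. Under the stronger assumption of (b), and in its range, the optimal running time is $e^{\Theta(w)}$.

By (c) and (4), the conclusion of Theorem 2(b) for class (I) implies that statistical zero knowledge contains hard problems. The algorithm in (c) replaces the negative phase by estimates of the generator's entropy. The proofs are in Appendix C.

## 6. Conclusion

Under SXDH, the one-class guarantee of EOPE has no polynomial-time counterpart that holds for all shallow networks, or for all cubic Ising models of superlogarithmic steepness. On our instances, efficient methods gain nothing beyond the anomaly types they have seen. The instances are artificial and do not contradict the experiments of Borisyak et al. They show that a general guarantee needs structure beyond a correctly specified model, abundant normal data and an accurate generator. Whether the same lower bound follows from a post-quantum assumption remains open.

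## Appendix A

We prove Theorem 1 in three lemmas. The notation $[\cdot]_i$ applies to vectors coordinatewise.

**Lemma 1.** *Under SXDH there are efficiently samplable, indistinguishable distributions of keys $K_0,K_1$ with the following property. A key from $K_b$ defines a set of $p^{1+b}$ strings. Given only the key and the groups, one can efficiently test membership in this set and sample it uniformly.*

**Proof.** Choose a uniform basis $b_1,b_2,b_3$ of $\mathbb Z_p^3$, and let $c_1,c_2,c_3$ be the dual basis. Choose $y,y'\in\mathbb Z_p$ uniformly, and put

$$\kappa(\mu,\nu)=\big([b_1]_1,\ [yb_1+\mu b_2]_1,\ [c_3]_2,\ [y'c_3+\nu c_2]_2\big).$$

This key defines the set

$$\big\{[q]_1:\ \langle q,c_3\rangle=\langle q,\,y'c_3+\nu c_2\rangle=0\big\}.$$

Each equation is tested by multiplying three pairings. The sampler returns a uniform linear combination of the first two components of the key. With random bits, its error can be made exponentially small.

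In $K_0$, take $\mu=0$ and a uniform nonzero $\nu$. The set and the range of the sampler both correspond to $\operatorname{span}(b_1)$. In $K_1$, take a uniform nonzero $\mu$ and $\nu=0$. They both correspond to $\operatorname{span}(b_1,b_2)$.

We show that each distribution is indistinguishable from $\kappa(0,0)$. Given a challenge $([x]_1,[y]_1,[z]_1)$, choose a uniform basis $b_i'$ with dual basis $c_i'$. Implicitly set

$$b_1=b_1'+xb_2',\qquad b_2=b_2',\qquad b_3=b_3',\qquad \mu=z-xy.$$

The basis $b_i$ is uniform and independent of $(x,y,z)$. Moreover,

$$c_3=c_3',\qquad yb_1+\mu b_2=yb_1'+zb_2'.$$

Thus $\kappa(\mu,0)$ can be computed from the challenge. If $z=xy$, it has the law of $\kappa(0,0)$. If $z$ is uniform, its law is within $1/p$ of $K_1$.

For $K_0$, take the challenge in $\mathbb G_2$ and set $c_3=c_3'+xc_2'$, $c_2=c_2'$, $c_1=c_1'$. Then $b_1=b_1'$, and the same argument applies. ∎

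Use these keys in Algorithm 1. The instance is an efficient function of the groups and of $kt$ keys that are independent given the groups and $a$. Replacing the keys one at a time by samples from $K_0$ proves property 4.

Let $d_0$ be the number of inputs and gates of the circuit, so that $\lambda\le d_0\le\operatorname{poly}(\lambda)$. Let $B_j\subset\{0,1\}^{d_0}$ consist of the correct accepting assignments with $s_j=1$. These sets are disjoint and efficiently samplable, and $|B_j|=p^{t+a_j}$.

**Lemma 2.** *Properties 1–3 can be realized in class (I).*

**Proof.** On bits, the standard penalty $xy-2(x+y)z+3z$ vanishes if $z=xy$ and is at least one otherwise. Apply it to every gate, with $z$ equal to one minus the gate's output. Add one minus the output of the circuit. This gives a multilinear quadratic $\Phi$ with integer coefficients of total magnitude $O(d_0)$. It vanishes on $\bigcup_jB_j$ and is at least one elsewhere. Put

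$$\bar g_\theta(z)=-2d_0\Phi(z)-(\log p)\sum_j\theta_js_j,\qquad v=p^t.$$

Every $B_j$ has total weight $v$ under $e^{\bar g_a}$. Therefore

$$\sum_ze^{\bar g_a(z)}\le kv+2^{d_0}e^{-2d_0}\le kv(1+e^{-\lambda}). \tag{5}$$

We now reduce the degree and the steepness. Write $2d_0\Phi$ as a constant plus a sum of monomials with coefficients $\pm1$, allowing repetitions. Write each term $(\log p)\theta_js_j$ as $\ell=\lceil t\log p\rceil$ equal terms, whose coefficients are then at most one. The total number $R$ of occurrences of variables is polynomial.

One can efficiently construct a 3-regular graph with between $R$ and $\operatorname{poly}(R)$ edges, in which every set $U$ of at most half of the vertices has at least $c_0|U|$ outgoing edges. Here $c_0>0$ is absolute (Morgenstern, 1994). Subdivide every edge once, and call the new vertices *ports*.

Take one copy of this graph for each variable, and move each occurrence of the variable to a separate port of its copy. The vertices of all copies are the $d$ coordinates of $x$. Let $\operatorname{cut}(x)$ count the edges within copies whose endpoints disagree.

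Define $F$ as the relocated polynomial $2d_0\Phi$ plus $\beta\operatorname{cut}(x)$, where $\beta=\lfloor w/3\rfloor$. Let $u_j$ be the average of the $\ell$ ports assigned to the term $\theta_js_j$. A port has two neighbors in its copy and at most one outside. Hence $g_\theta$ has degree at most three and, for large $\lambda$, steepness at most $\max(3\beta,2\beta+1)\le w$.

The *lift* of $z$ gives every vertex of each copy the value of the corresponding variable. At the lift of $z$, the score $g_\theta$ equals $\bar g_\theta(z)$. Let $V_j$ be the lift of $B_j$. Then $F=0$ and $u_i=\mathbb 1[i=j]$ on $V_j$, and $|V_j|=vp^{a_j}$. Only the bound on the total weight remains.

Given $x$, let $z(x)$ record the majority value of the original vertices in each copy, breaking ties in a fixed way. Let $\rho(x)$ be the Hamming distance from $x$ to the lift of $z(x)$. By expansion, at most $\operatorname{cut}(x)/c_0$ original vertices disagree with their majority. A disagreeing port is either adjacent to one of these vertices or incident to two cut edges. Consequently,

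$$\rho(x)\le C\operatorname{cut}(x),\qquad C=1+4/c_0.$$

One flip changes the relocated terms by at most one, so

$$g_a(x)\le\bar g_a(z(x))+(1-\beta/C)\rho(x).$$

Summing over $x$ and using (5), we obtain

$$kv\le\sum_xe^{g_a(x)}\le kv\,(1+e^{-\lambda})\big(1+e^{1-\beta/C}\big)^d. \tag{6}$$

Since $\beta/\log d\to\infty$, the right side is $kv(1+\mathrm{negl})$. ∎

**Lemma 3.** *Properties 1–3 can be realized in class (N).*

**Proof.** Let $d=d_0$. Express correctness of the gates and acceptance by clauses on at most three distinct variables each. Extend the literals to $[0,1]^d$ as $x_i$ and $1-x_i$. Put $\delta_i=\min(x_i,1-x_i)$, $\Lambda=40d$, and

$$F(x)=\Lambda\sum_i\Big(\delta_i-\frac18\Big)_++\Lambda\sum_{\text{clauses}}\Big(\frac34-\text{sum of the literals}\Big)_+.$$

Let $u_j$ be $2s_j-1/2$ clipped to $[0,1]$, where $s_j$ is the selector coordinate. Every term is a piecewise linear function of one affine form, with a bounded number of pieces. This gives property 1.

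Let $V_j$ consist of the points within $\ell_\infty$-distance $1/4$ of $B_j$. On $V_j$ the clause terms vanish and $u_i=\mathbb 1[i=j]$. Thus

$$\int_{V_j}e^{-F}=vp^{a_j},\qquad v=p^t\Big(\int_0^{1/4}e^{-\Lambda(\delta-1/8)_+}\,d\delta\Big)^d\ge8^{-d}.$$

To sample $P_j$, choose a uniform vertex in $B_j$. Move each coordinate inward by an independent amount, with density proportional to the integrand above. The law of $F$ does not depend on $j$, and

$$\mathbb E_{P_j}e^{F/2}\le(1+16/\Lambda)^d<2.$$

Markov's inequality completes property 3.

Now take $x\notin\bigcup_jV_j$. If some $\delta_i>1/4$, then $F(x)\ge\Lambda/8$. Otherwise the nearest vertex violates a clause, whose literals at $x$ equal the corresponding $\delta_i$. Summing over that clause gives

$$\frac{F(x)}\Lambda\ge\sum_i\Big(\delta_i-\frac18\Big)+\frac34-\sum_i\delta_i\ge\frac38.$$

The weight outside the clusters is therefore at most $e^{-5d}$, which is negligible relative to $v$. ∎

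## Appendix B

By (2) and property 3, replacing polynomially many samples by outputs of the generators changes every probability by a negligible amount. Each experiment below that involves an efficient method then becomes an efficient test of $(a,I(a))$. By property 4, we may replace $I(a)$ by $I(0)$ at negligible further cost. We call the result the *ideal experiment*. In it the instance is independent of $a$, while anomalies still come from the generators indexed by $W$.

**Proof of Theorem 2(a).** If the normal point $X$ belongs to a cluster outside $W$, then, except with negligible probability,

$$g_a(X)\ge-\sqrt\lambda>-\log p\ge g_a(Y).$$

If it belongs to a cluster in $W$, the two scores are independent and identically distributed. This gives the stated AUC.

With probability $1-\mathrm{negl}$, all training points lie in clusters and satisfy $0\le F\le\sqrt\lambda$. By Hoeffding's inequality, we may also assume that the frequency of each cluster in the normal sample is within $(1-\varepsilon)/(4k)$ of $1/k$.

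Fix any $b$ and any admissible $\theta\ne a$, and consider $\mathcal L(g_\theta+b)-\mathcal L(g_a+b)$. The function $\log(1+e^x)$ is increasing and 1-Lipschitz. Replacing $F$ by zero at the training points therefore changes this difference by at most $2(1+\gamma)\sqrt\lambda$. After the replacement:

- The normal term contributes at least $-\frac12(1-\varepsilon)\log p$, because the empirical masses of the two penalized sets differ by at most $(1-\varepsilon)/2$.
- The anomalous term contributes a nonnegative amount, because $g_a$ penalizes every known anomaly.
- Some wide cluster is not penalized by $\theta$, so $\int e^{g_\theta}\ge vp$, whereas $\int e^{g_a}\le2kv$.

The difference is thus at least

$$(1-\varepsilon)\Big(\frac12\log p-\log 2k\Big)-2(1+\gamma)\sqrt\lambda,$$

which is positive for large $\lambda$. A minimizer exists because the loss tends to infinity as $|b|\to\infty$. ∎

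**Proof of Theorem 2(b).** Work in the ideal experiment and condition on everything the method sees, including its randomness. Let $S$ be the set of observed types and $s=|S|$. The set $W\setminus S$ is a uniform subset of size $r-s$ of the remaining clusters. Hence the test anomaly comes from each cluster in $S$ with probability $1/r$, and the other clusters are equally likely. The normal test point is independent of it and has law $\bar P=\frac1k\sum_jP_j$.

If $s=0$, the two laws coincide and the expected AUC is $1/2$. Otherwise put $P_S=\frac1s\sum_{j\in S}P_j$. The law of the anomaly is

$$(1-\omega)\bar P+\omega P_S,\qquad \omega=\frac{s/r-s/k}{1-s/k}\in[0,1].$$

Against $\bar P$, every score has AUC $1/2$. Against $P_S$, every score has AUC at most $1-s/(2k)$, because $\bar P$ contains $P_S$ with weight $s/k$. The conditional expected AUC is therefore at most

$$\frac12+\frac\omega2\Big(1-\frac sk\Big)=\frac12+\frac12\Big(\frac sr-\frac sk\Big).$$

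Since $\mathbb Es=r(1-(1-1/r)^m)$, inequality (3) follows. The score $-\sum_{j\in S}u_j$ attains the last display, up to a negligible error, in the real experiment as well. ∎

**Proof of Theorem 2(c).** When $m=0$, the normal and anomalous test points have the same law in the ideal experiment. Hence, in the real experiment, $\mathbb EQ(A)\ge1/2-\mathrm{negl}\ge1/3$. The density of $Q$ is at most $1/(vp)$, so $\mathbb E\operatorname{vol}(A)\ge vp/3$.

On the other hand, the set $\{g_a\ge-\sqrt\lambda\}$ has normal mass at least $2/3-\mathrm{negl}$. Its volume is at most

$$e^{\sqrt\lambda}\int e^{g_a}\le2kv\,e^{\sqrt\lambda}.$$

The ratio of the two bounds exceeds $2^{\lambda/2}$ for large $\lambda$. ∎

**Proof of Theorem 3.** Put $\tau=\lambda^{-1/4}$ and $A=\{\tau/4\le\widehat P/P\le4/\tau\}$. Each of the two excluded regions contributes at most $\tau/4$ to $\int\min(P,\widehat P)$. Therefore $\operatorname{TV}(P,\widehat P)\le1-\tau$ implies $P(A)\ge\tau/2$.

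Draw two fresh normal points $X,X'$, with cluster indices $J,J'$. If both lie in $A$ and satisfy $0\le F\le\sqrt\lambda$, then

$$\big|f(X)-f(X')-(a_{J'}-a_J)\log p\big|\le\sqrt\lambda+2\log(4/\tau)<\tfrac14\log p.$$

Rounding $(f(X)-f(X'))/\log p$ thus recovers $a_{J'}-a_J$ with probability at least

$$\frac{\tau^2}4\Pr\big(\operatorname{TV}(P,\widehat P)\le1-\tau\big)-\mathrm{negl}.$$

In the ideal experiment, $a$ is independent of the guess and of $J,J'$. The probability of recovery is then at most $\Pr(J=J')+1/(t+1)\le2/\lambda$. Comparing the two bounds proves the theorem. ∎

## Appendix C

**Proof of Theorem 4(a).** In spins $\sigma\in\{\pm1\}^d$, write the score, up to a constant, as

$$\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i.$$

Steepness at most $w$ means that $|h_i|+\sum_j|J_{ij}|\le w/2$ for all $i$. Under this condition, Klivans and Meka (2017) estimate all $J_{ij}$ within $\xi$, with any fixed success probability below one, in time $e^{O(w)}\operatorname{poly}(d/\xi)$.

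Put $m_i=\sum_jJ_{ij}\sigma_j$. Conditioning on the other spins gives

$$e^{2h_i}=\frac{\mathbb E\big[\mathbb 1[\sigma_i=1]\,e^{-m_i}\big]}{\mathbb E\big[\mathbb 1[\sigma_i=-1]\,e^{m_i}\big]}.$$

Both variables are at most $e^{w/2}$, and both means are at least $e^{-w}/2$. Using the estimated couplings changes each mean by a factor of at most $e^{d\xi}$. Taking $\xi$ to be a small multiple of $\eta/d^3$ and using sample averages, we obtain every coefficient within $\eta/d^2$ in the stated time. The resulting score is an $\eta$-solution, with $A$ equal to the whole cube. ∎

**Proof of Theorem 4(b).** The analysis of the ideal experiment does not restrict running time, so only the passage to it needs checking. By (6), replacing at most $e^{cw}+\operatorname{poly}(\lambda)$ samples by generated ones costs at most

$$e^{cw}\operatorname{poly}(\lambda)\big(e^{-w/(3C)}+2^{-\lambda}\big).$$

This is negligible for $c=\min\{1/(6C),1/4\}$. The resulting tests of SXDH run in time $e^{cw}\operatorname{poly}(\lambda)\le2^{\lambda^\alpha}$ for large $\lambda$. Replacing the keys therefore also has negligible cost. ∎

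**Proof of Theorem 4(c).** Goldreich and Vadhan (1999) show that the following promise problem is in SZK: given two sampling circuits whose Shannon entropies differ by at least one bit, decide which entropy is larger. By hypothesis it can be solved efficiently. Comparing many independent copies of a circuit with uniform strings of each length then estimates its entropy to any inverse polynomial accuracy.

Let $T(x)\in\{0,1\}^D$ list the monomials of degree at most two, including the constant. Then $\log P=\langle\vartheta,T\rangle$, where $\|\vartheta\|\le B$ for a known $1\le B\le\operatorname{poly}(d)$. Put

$$\Sigma=\mathbb E_P[TT^\top],\qquad y=\mathbb E_P[T\log P]=\Sigma\vartheta.$$

Consider the random variable that equals $X\sim P$ if $T_i(X)=1$, and a special symbol otherwise. With $\pi_i=\mathbb E_PT_i$, its entropy in nats is

$$-y_i-(1-\pi_i)\log(1-\pi_i).$$

Substituting the generator for $P$ changes this entropy negligibly, since the alphabet has at most $2^d+1$ symbols. The number $\pi_i$ can be estimated by sampling. Hence, for any inverse polynomial $\rho$, we can compute with probability $0.99$ a vector $\widehat y$ and an empirical moment matrix $\widehat\Sigma\succeq0$ such that

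$$\|\widehat y-y\|\le\rho,\qquad\|\widehat\Sigma-\Sigma\|\le\rho.$$

Let $M=\widehat\Sigma+\rho\,\mathrm{Id}$ and $\widehat\vartheta=M^{-1}\widehat y$. Then

$$\|M(\widehat\vartheta-\vartheta)\|\le3\rho B,\qquad\text{so}\qquad\|M^{1/2}(\widehat\vartheta-\vartheta)\|\le3B\sqrt\rho.$$

We restrict the score to the set $A=\{x:T(x)^\top M^{-1}T(x)\le D/\eta\}$, a region of the kind used by Pauwels and Lasserre (2016). Since $\Sigma\preceq M$, we have $\mathbb E_P[T^\top M^{-1}T]\le D$, and therefore $P(A)\ge1-\eta$. At every point of $A$, the Cauchy–Schwarz inequality gives

$$|\langle\widehat\vartheta,T\rangle-\log P|\le3B\sqrt{\rho D/\eta}.$$

Choose $\rho=\eta^3/(9B^2D)$. The score equal to $\langle\widehat\vartheta,T\rangle$ on $A$ and to $-\infty$ elsewhere is an $\eta$-solution. ∎
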